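# ON THE ADMISSIBILITY OF SOME CLASSIFICATION RULES: CORNERS, ROUNDING, AND A TOWER CRITERION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A normal population is to be matched with one of two others when the means are unknown and the variance is known. A. J. Kinderman (1972) found an essentially complete class of invariant rules for this problem, indexed by the functions with Lipschitz constant one. The question considered here is which of these rules are admissible.

Firstly, an explicit improvement is constructed for rules whose boundaries have enough corners or similar defects. Kinderman's class is therefore not minimal.

Secondly, a necessary and sufficient condition for admissibility is found for polygonal boundaries with suitably separated corners and slopes. Apart from one type of corner which does not count, such a rule is inadmissible exactly when it has an infinite sequence of corners, the $k$-th having position and reciprocal change of slope bounded by a tower of $k+O(1)$ exponentials. In particular, rounding the two statistics of the likelihood ratio rule to an equally spaced grid makes it inadmissible, while rounding to any finite grid leaves it admissible. The criterion holds in every dimension.

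Finally, Kinderman's class is identified as the closure of the invariant Bayes rules. Its admissible members form a dense $G_\delta$, and its inadmissible members are also dense.

## Introduction

Samples are taken from three normal populations with a common known variance. The first population has the same mean as one of the other two, and we must decide which. A rule is inadmissible if another rule never has a larger probability of error and sometimes has a smaller one.

Several writers have proved particular classification rules admissible, mainly by exhibiting them as Bayes rules. B. Ellison [7], [8] treated the minimum distance rule, which here is the likelihood ratio rule. Related results, including some for unknown covariances, are due to S. Das Gupta [5], J. Kiefer and R. Schwartz [12], and N. Nishida [16].

Complete classes are better understood in other testing problems. A. Birnbaum [1], C. Stein [17], T. Matthes and D. Truax [15], and M. Eaton [6] connected admissibility with convexity of the acceptance region. R. Farrell [9], J. Marden [14], and L. Brown and J. Marden [4] gave descriptions in terms of generalized Bayes tests. These descriptions chiefly concern a null hypothesis which is simple or bounded, possibly after conditioning. In classification the two hypotheses reduce to two unbounded intersecting lines.

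The closest earlier work is that of A. Kinderman [13, Chapter IV]. He showed that the boundary of an invariant Bayes rule is the graph of a function with Lipschitz constant one. He deduced from the theory of A. Wald [18] that the class $C$ of all rules with such boundaries is essentially complete among invariant rules. He did not determine whether its members are admissible, or whether they are all limits of Bayes rules, and we know of no later treatment. A comparable gap occurs in multiple testing, where P. Ghosh and A. Chakrabarti [10] recently represented a class of monotone procedures as limits of Bayes rules, leaving their admissibility under the same loss open.

The present work has three parts. Chapter I sets up the problem and states a growth condition on the corners of a polygonal boundary. Chapter II constructs a better rule when the condition holds. Chapter III proves admissibility when it fails, which gives the principal result, Theorem 3.1. Both halves rest on the fact that each relevant corner accounts for exactly one exponentiation. For example, the likelihood ratio rule rounded to the grid $q_1=1$, $q_{k+1}=\exp\exp q_k$ is inadmissible, but with $q_{k+1}=\exp\exp\exp q_k$ it is admissible.

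## CHAPTER I

## Rules with Monotone Boundaries

### 1.1 Introduction and Summary.

We first choose coordinates in which the probabilities of error are hyperbolic cosine transforms. Section 1.3 recalls Kinderman's theorem, and Section 1.4 defines the polygons to be studied. Observations are univariate until Section 3.6.

### 1.2 Definitions and Notations.

Let $Y_0,Y_1,Y_2$ be the means of independent samples of sizes $n,m,m$ from normal distributions with means $\mu_0,\mu_1,\mu_2$ and variance 1. The hypotheses are $\mu_0=\mu_1$ and $\mu_0=\mu_2$, and the loss is zero-one. By sufficiency, a rule is a measurable function $\psi(Y_0,Y_1,Y_2)\in[0,1]$, the probability of deciding $\mu_0=\mu_2$.

Admissibility always refers to the class of all rules, invariant or not. We allow $\mu_1=\mu_2$ under either hypothesis. Since risks are continuous, excluding these points would change nothing.

With $\sigma=[m(n+m)/(n+2m)]^{1/2}$, put
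$$S=\sigma\Big(\frac{nY_0+mY_1}{n+m}-Y_2\Big),\qquad T=\sigma\Big(\frac{nY_0+mY_2}{n+m}-Y_1\Big).$$
Let $Z$ be the mean of all the observations. Then $(S,T,Z)$ is a nonsingular linear function of $(Y_0,Y_1,Y_2)$, the variables $S$ and $T$ have variance 1, and $Z$ is independent of $(S,T)$. Let $p_0$ be the density of $(S,T)$ when the three means are equal.

**Lemma 1.1.** If $\mu_0=\mu_1$, then $(S,T)$ has density $p_0e^{aS-a^2/2}$, where $a=\mathbb ES$. If $\mu_0=\mu_2$, it has density $p_0e^{aT-a^2/2}$, where $a=\mathbb ET$.

**Proof:** The pair $(S,T)$ is linearly equivalent to the independent pair $(S,Y_0-Y_1)$. When $\mu_0=\mu_1$, the second member has mean zero. The other case is symmetric. □

A parameter point is thus a triple $(i,a,\zeta)$, where $\mu_0=\mu_i$, and $a$ and $\zeta=\mathbb EZ$ are arbitrary real numbers. Write
$$s=|S|,\quad t=|T|,\qquad x=\frac{s+t}2,\quad y=\frac{t-s}2 .$$
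Let $Q$ be the quadrant $s,t\ge0$, and let $w$ be the density of $(s,t)$ under $p_0$. Unmarked integrals are over $Q$ with respect to $ds\,dt=2\,dx\,dy$. For some constant $c\ge1$,
$$c^{-1}e^{-cx^2}\le w\le c\,e^{-x^2/c}.\tag{1.1}$$
By Lemma 1.1, a rule $\psi(s,t)$ has the probabilities of error
$$\alpha_1(\psi,a)=e^{-a^2/2}\!\int\psi\cosh(as)\,w,\qquad \alpha_2(\psi,a)=e^{-a^2/2}\!\int(1-\psi)\cosh(at)\,w.\tag{1.2}$$

### 1.3 Kinderman's Complete Class.

**Definition 1.1.** Let $E$ consist of the functions $f$ on $[0,\infty)$ with $f(0)=0$ and $|f(x)-f(x')|\le|x-x'|$. Let $\psi_f$ be the indicator of $\{y>f(x)\}$, and put $C=\{\psi_f:f\in E\}$.

Rules equal almost everywhere are identified. Kinderman's coordinates in $Q$ are $\sigma$ times ours, which does not affect $C$. The choice $f=0$ gives the likelihood ratio rule $t>s$.

Let $B$ be the class of Bayes invariant rules for priors with finite support, invariance being under translations and change of sign. Closures are taken in Wald's sense, in which rules converge when their integrals over every compact set converge. The following result is needed only in Section 3.4.

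**Theorem 1.1** ([13], Theorem 4.1 and its proof). The closure of $B$ is contained in $C$ and is essentially complete among invariant rules.

The *boundary* $\Gamma$ of $\psi_f$ is the curve in $Q$ given by
$$P(x)=(s(x),t(x))=(x-f(x),\,x+f(x)).$$
Both coordinates are nondecreasing and have Lipschitz constant 2.

**Lemma 1.2.** If $(s_0,t_0)\in\Gamma$, then $\psi_f=1$ on $\{s<s_0,\ t>t_0\}$ and $\psi_f=0$ on $\{s>s_0,\ t<t_0\}$.

**Proof:** Let $(s_0,t_0)=P(z)$. On the first set, $y-f(z)>|x-z|\ge f(x)-f(z)$. The second set is treated in the same way. □

### 1.4 Regular Polygons.

**Definition 1.2.** A function $f\in E$ is a *regular polygon* if there are $\delta\in(0,1)$ and a finite or infinite sequence $0=x_0<x_1<\cdots$ such that

a) $x_{j+1}-x_j\ge\delta$;

b) $f$ is linear between consecutive $x_j$, and after the last if there is one;

c) every slope is $\pm1$ or lies in $[-1+\delta,1-\delta]$;

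d) $\theta_j=|f'(x_j+)-f'(x_j-)|>0$ for $j\ge1$.

Every polygon in $E$ with finitely many sides is regular. Sides of slope $+1$ and $-1$ are respectively vertical and horizontal in the $(s,t)$ plane, and are called *axial*. The other sides are *oblique*. Along a complete oblique side, both $s$ and $t$ increase by at least $\delta^2$.

**Definition 1.3.** The corner $x_j$, $j\ge1$, is *free* if the side before it is axial and the side after it is oblique. Otherwise it is *active*. Its *height* is
$$H_j=\max(x_j,1/\theta_j).$$

**Definition 1.4.** Let $\tau(0)=1$ and $\tau(k+1)=e^{\tau(k)}$. A regular polygon satisfies *condition T* if there are an integer $N\ge 0$ and an infinite sequence of active corners $x_{j_1}<x_{j_2}<\cdots$ with
$$H_{j_k}\le\tau(k+N)\quad\text{for all }k.$$

## CHAPTER II

## Some Inadmissible Classification Rules

### 2.1 Introduction and Summary.

Exchanging small masses between the two decision regions is a familiar way of improving a test. Near a corner, such an exchange lowers both probabilities of error for $0<a\le A$, where $A$ is as large as we please. It may raise them for $a>A$. However, an exchange farther along the boundary then has an exponential advantage and can pay for the damage, even if it was designed for an exponentially larger value of $A$.

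Section 2.2 constructs the single exchanges, and Section 2.3 adds them together.

### 2.2 Weak Points.

Write $\varphi_a(u)=\cosh(au)$. Since $(\log\varphi_a')'=a\coth(au)\le a+1/u$, we have
$$\varphi_a'(u')\le e^{2A|u-u'|}\varphi_a'(u)\qquad\text{for }0<a\le A,\quad u,u'\ge1/A.\tag{2.1}$$
The unit mass at a point $P$ is denoted by $[P]$.

**Definition 2.1.** Let $K\ge10$. A point $(s^*,t^*)\in\Gamma\cap[2/K,K]^2$ is *weak of order $K$* if the following holds for every $A\ge K$. There is a signed measure $\nu$ of total variation at most 1, with finite support in
$$\Gamma\cap\big([2/K,\,s^*+1/A]\times[2/K,\,t^*+1/A]\big),$$
such that for $0<a\le A$,
$$\int\varphi_a(s)\,d\nu\le-A^{-K}\varphi_a'(s^*),\qquad\int\varphi_a(t)\,d\nu\ge A^{-K}\varphi_a'(t^*).\tag{2.2}$$

A point weak of order $K$ is also weak of every larger order.

For an active corner $x_j$ of a regular polygon, put
$$P_j^*=\begin{cases}P(x_j)&\text{if the next side is oblique,}\\ P(x_j+\delta/2)&\text{if the next side is axial.}\end{cases}$$

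**Lemma 2.1.** If $x_j$ is active and $j\ge2$, then $P_j^*$ is weak of order $K=\max(10,\,3/\delta^2,\,3H_j)$.

**Proof:** Write $z=x_j$, $\theta=\theta_j$, $P(z)=(s_0,t_0)$, and $P_j^*=(s^*,t^*)$. The first two sides have different slopes, so $s_0,t_0\ge\delta^2\ge3/K$. Also $s^*,t^*\le2z+\delta\le K$.

Given $A\ge K$, let $r=\theta/(64A)$, so that $r\le\delta$ and $2r\le1/A$. Put
$$\nu_0=\pm\big([P(z+r)]+[P(z-r)]-2[P(z)]\big),$$
with the sign of $f'(z+)-f'(z-)$. Then $\nu_0$ has total mass zero, and
$$\int s\,d\nu_0=-\theta r,\qquad\int t\,d\nu_0=\theta r.$$
For $0<a\le A$ and $|u-s_0|\le2r$, (2.1) gives $|\varphi_a'(u)-\varphi_a'(s_0)|\le8Ar\,\varphi_a'(s_0)$. Applying the mean value theorem on each side of the corner, we obtain
$$\int\varphi_a(s)\,d\nu_0\le(-\theta r+32Ar^2)\varphi_a'(s_0)=-\frac{\theta^2}{128A}\varphi_a'(s_0).\tag{2.3}$$
In the same way,
$$\int\varphi_a(t)\,d\nu_0\ge\frac{\theta^2}{128A}\varphi_a'(t_0).\tag{2.4}$$

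If the next side is oblique, let $\nu_1=\nu_0$.

If it is vertical, then $(s^*,t^*)=(s_0,t_0+\delta)$, and we let $\nu_1=\nu_0+[P_j^*]-[P(z)]$. This leaves the integral in (2.3) unchanged. By (2.1), it adds to the integral in (2.4) at least
$$\varphi_a(t^*)-\varphi_a(t^*-1/A)\ge\frac{e^{-2}}A\varphi_a'(t^*)\ge\frac{\theta^2}{128A}\varphi_a'(t^*).$$

If it is horizontal, let $\nu_1=\nu_0-[P_j^*]+[P(z)]$ and argue symmetrically.

In each case $\nu=\nu_1/6$ has the required support and total variation. It satisfies (2.2), because $\theta\ge1/A$ implies $\theta^2/(768A)\ge A^{-6}$. □

**Lemma 2.2.** If $x_i<x_j$ are active corners, then each coordinate of $P_j^*-P_i^*$ is at least $\delta^2$.

**Proof:** If the side after $x_i$ is oblique, all of it lies between the two points. Suppose it is vertical, the horizontal case being symmetric. Its part beyond $P_i^*$ adds at least $\delta$ to $t$.

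If the following side is oblique, then $x_{i+1}$ is free, so that side precedes $P_j^*$ and adds at least $\delta^2$ to $s$. If it is horizontal, then $x_{i+1}$ is active, and $s$ has increased by $\delta$ on reaching $P_{i+1}^*$. □

### 2.3 Construction of a Better Rule.

The next theorem is not restricted to polygons.

**Theorem 2.1.** Let $f\in E$, and let $K_k=\tau(k+N)$ for some integer $N\ge1$. Suppose that for $k=1,2,\ldots$ the point $(s_k,t_k)\in\Gamma$ is weak of order $K_k$, and that
$$s_{k+1}-s_k\ge1/K_k,\qquad t_{k+1}-t_k\ge1/K_k.$$
Then there is a rule $\psi(s,t)$ such that $\alpha_i(\psi,a)<\alpha_i(\psi_f,a)$ for $i=1,2$ and every $a\ne0$.

**Proof:** The hypothesis remains true when $N$ is increased, so we may take $N$ large. Put
$$A_k=K_{k+2}^2,\qquad G_k=A_k^{-K_k},\qquad\eta_k=G_k/200.$$
Let $\nu_k$ be the measure given by Definition 2.1 for the $k$-th point, with $A=A_k$.

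Spread each atom of $\nu_k$ uniformly over a square of side $\eta_k$ having the atom as a vertex. For a positive atom use the square with larger $s$ and smaller $t$. For a negative atom use the opposite square. Let $d_k$ be the resulting signed density.

By Lemma 1.2, $d_k\ge0$ where $\psi_f=0$ and $d_k\le0$ where $\psi_f=1$. Moreover $|d_k|\le\eta_k^{-2}$, $\int|d_k|\le1$, and $d_k$ vanishes outside
$$[1/K_k,\,s_k+2/A_k]\times[1/K_k,\,t_k+2/A_k].$$
For $0<a\le A_k$, (2.1) shows that the spreading changes the first integral in (2.2) by at most $\eta_ke^4\varphi_a'(s_k)$, and similarly for the second. Hence
$$\int\varphi_a(s)d_k\le-\tfrac12G_k\varphi_a'(s_k),\qquad\int\varphi_a(t)d_k\ge\tfrac12G_k\varphi_a'(t_k)\qquad(0<a\le A_k).\tag{2.5}$$

Let $w_k$ be the smaller of 1 and the minimum of $w$ on $[1/K_k,K_k+1]^2$. By (1.1),
$$\log(1/w_k)=O(K_k^2).\tag{2.6}$$
Define
$$\varepsilon_k=2^{-k}\eta_k^2w_k,\qquad\psi=\psi_f+\frac1w\sum_{k\ge1}\varepsilon_kd_k .$$
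The signs and bounds of the $d_k$ give $0\le\psi\le1$. By (1.2), it suffices to prove for every $a>0$ that
$$\sum_j\varepsilon_j\int\varphi_a(s)d_j<0<\sum_j\varepsilon_j\int\varphi_a(t)d_j.$$
Both series converge absolutely, since $\sum\varepsilon_j|d_j|\le w$. We prove the first inequality. The second differs only in signs.

Let $k$ be the least index with $a\le A_k$. The terms with $j\ge k$ are negative by (2.5), so we may assume $k\ge2$ and $a>A_{k-1}$. Then $a\ge1$ and $as_k\ge1$, and the $k$-th term is at most
$$-\tfrac18\varepsilon_kG_ke^{as_k}.$$
For $j<k$, on the support of $d_j$ we have
$$s\le s_j+\frac2{A_j}\le s_k-\frac1{2K_j}\le s_k-\frac1{2K_k}.$$
These terms therefore total at most $\exp\{as_k-A_{k-1}/(2K_k)\}$. It remains to check that
$$\log\frac8{\varepsilon_kG_k}<\frac{A_{k-1}}{2K_k}=\frac{K_{k+1}^2}{2K_k}.\tag{2.7}$$
Now $\log(1/G_k)=2K_kK_{k+1}$ and $k\le K_k$. By (2.6), the left side of (2.7) is $6K_kK_{k+1}+O(K_k^2)$, with a constant independent of $k$ and $N$. Since $K_{k+1}=e^{K_k}$, (2.7) holds for all $k$ once $N$ is large. □

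**Corollary.** If a regular polygon $f$ satisfies condition T, then $\psi_f$ is inadmissible.

**Proof:** Discard the first corner of the sequence in Definition 1.4. By Lemmas 2.1 and 2.2, the remaining points $P_{j_k}^*$ satisfy the hypothesis of Theorem 2.1 for a larger $N$. □

**Examples.**

a) *An analytic boundary.* Let $f(x)=\sin x$ and $z=2\pi k$, $k\ge1$, so that $P(z)=(z,z)$. For $A\ge11$ put $r=1/(100A)$ and
$$\nu=\tfrac12\big([P(z+r)]-[P(z)]\big)-\tfrac18\big([P(z+2r)]-[P(z)]\big).$$
For $0<a\le A$, (2.1) gives $\varphi_a'(z)\le\varphi_a'\le1.1\,\varphi_a'(z)$ on $[z,z+4r]$. We also have
$$r-\sin r\le r^3/6,\quad 2r-\sin2r\ge7r^3/6,\quad r+\sin r\ge1.9r,\quad 2r+\sin2r\le4r.$$
It follows that
$$\int\varphi_a(s)\,d\nu\le-\frac{r^3}{20}\varphi_a'(z),\qquad\int\varphi_a(t)\,d\nu\ge0.4\,r\,\varphi_a'(z).$$
Since $r^3/20\ge A^{-11}$, the point $(z,z)$ is weak of order $\max(11,2\pi k)$. Thus $\psi_f$ is inadmissible.

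b) *A bounded modification of the likelihood ratio rule.* Fix $0<\varepsilon\le1/2$. Let $f$ vanish outside $[1,2)$ and form a tent with slopes $\pm\varepsilon$ on each interval $[2-2^{1-k},2-2^{-k}]$, $k\ge1$. The calculation of (2.3) and (2.4) shows that the $k$-th peak is weak of order $\max(10,1/\varepsilon,2^{k+1})$. Each coordinate increases by at least $2^{-k-2}$ from this peak to the next. Again $\psi_f$ is inadmissible.

## CHAPTER III

## A Criterion for Admissibility

### 3.1 Introduction and Summary.

We now prove the converse of the preceding corollary by the method of C. Blyth [2]. The priors are built in stages, each placing mass at parameter values far beyond those of the previous stage. The use of remote alternatives goes back to Stein [17], and the construction in stages is in the spirit of the stepwise Bayes rules of F. Hsuan [11] and L. Brown [3].

The essential point is quantitative. An active corner can be followed at the cost of one exponentiation of the size of the prior (Lemma 3.2). A corner of sufficiently great height need not be followed at all (Lemma 3.3).

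The criterion is proved in Section 3.3. Sections 3.4 and 3.5 apply it to the class $C$, and Section 3.6 extends it to several dimensions.

### 3.2 Approximately Bayes Rules.

Let $\mathcal G$ be the set of functions $g=g_2(t)-g_1(s)$ in which each $g_i$ is a finite sum of terms $q\cosh(au)$ with $q,a\ge0$. We say that $g$ has *size at most $L$* if every frequency $a$, and the sum of all the coefficients $q$, is at most $L$. In that case
$$|g|\le Le^{2Lx}.\tag{3.1}$$
Define
$$\ell_f(g)=\psi_f\,g^-+(1-\psi_f)\,g^+,\qquad\rho(f,g)=\int\ell_f(g)\,w.$$
The function $\ell_f$ is subadditive in $g$, and $0\le\ell_f(g)\le|g|$.

**Lemma 3.1.** Suppose that $\inf_{h\in\mathcal G}\rho(f,g^{(0)}+h)=0$ whenever $g^{(0)}$ is $-\cosh(a_0s)$ or $\cosh(a_0t)$, $a_0\ge0$. Then $\psi_f$ is admissible.

**Proof:** Suppose that some rule dominates $\psi_f$ and lowers the risk by $\Delta>0$ at one of the points $(i_0,\pm a_0,\zeta)$. Take $g^{(0)}$ of the first kind if $i_0=1$ and of the second kind if $i_0=2$. Let $g=g^{(0)}+h$ with $h\in\mathcal G$.

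For each term $q\cosh(au)$ of $g_i$, put prior mass $qe^{a^2/2}/2$ on each of $(i,\pm a,\zeta)$. By Lemma 1.1, the integrated risk of an arbitrary rule $\psi$ is
$$\mathbb E[\psi g_1(s)+(1-\psi)g_2(t)],$$
the expectation being taken with all three means equal to $\zeta$. This is at least $\int\min(g_1,g_2)w$, and for $\psi_f$ it exceeds that bound by exactly $\rho(f,g)$. Hence $\rho(f,g)\ge\Delta/2$ for every $h$, a contradiction. □

Fix $\delta\in(0,1)$. Choose $L_*\ge\max(5,1/\delta)$ so that
$$2+\frac{4c}\delta\int_0^\infty L^2e^{4Lx-x^2/c}\,dx\le e^{L^3}\qquad\text{for }L\ge L_*.\tag{3.2}$$

**Lemma 3.2.** Let $f,f^*\in E$ agree on $[0,z]$. Suppose that either

a) $f^*$ is linear on $[z,\infty)$, with slope $\pm1$ or in $[-1+\delta,1-\delta]$; or

b) $f^*$ is linear with slope $\pm1$ on some $[z,z^*]$, and linear with slope in $[-1+\delta,1-\delta]$ on $[z^*,\infty)$.

If $g$ has size at most $L$, where $L\ge L_*$, then there is $h\in\mathcal G$ such that $g+h$ has size at most $\exp(L^4)$ and
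$$\rho(f^*,g+h)\le\rho(f,g)+1/L.$$

**Proof:** In case a), put $z^*=z$. Let $\kappa$ be the final slope of $f^*$, let $(s(x),t(x))$ describe its boundary, and write $(s^*,t^*)=(s(z^*),t(z^*))$. Put
$$\lambda=e^{2L^3},\qquad a=\lambda^2(1+\kappa),\qquad b=\lambda^2(1-\kappa),$$
$$h=\frac2\lambda\big[e^{-bt^*}\cosh(bt)-e^{-as^*}\cosh(as)\big].$$
The new frequencies are at most $2\lambda^2\le\exp(L^4)$, and the new coefficients total at most 4. This proves the statement about size.

With $R(u)=e^u$, we have
$$h=h_0+h_1,\qquad h_0=\frac{R(b(t-t^*))-R(a(s-s^*))}\lambda,\qquad|h_1|\le\frac1\lambda.\tag{3.3}$$
We use only that $R$ is positive and increasing, $R(0)=1$, and $R'\ge1$ on $[0,\infty)$.

At a point of $Q$, put $v=y-f^*(x)$. Then $s=s(x)-v$, $t=t(x)+v$, and $\psi_{f^*}=1$ exactly when $v>0$.

If $x\le z^*$ and $v>0$, then $s\le s^*$, so $h_0\ge-1/\lambda$. If $x\le z^*$ and $v\le0$, then $t\le t^*$, so $h_0\le1/\lambda$. If $x\ge z^*$, then
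$$\lambda h_0=R(u+bv)-R(u-av),\qquad u=\lambda^2(1-\kappa^2)(x-z^*)\ge0,$$
and consequently
$$\lambda h_0\ge bv\quad(v>0),\qquad\lambda h_0\le-a|v|\quad(v\le0).\tag{3.4}$$
Thus $\ell_{f^*}(h_0)\le1/\lambda$ everywhere.

Let $D=\{\psi_f\ne\psi_{f^*}\}$, a subset of $\{x>z\}$. We claim that on $D$,
$$h_0\ge\delta\lambda v\quad(v>0),\qquad h_0\le-\delta\lambda|v|\quad(v\le0).\tag{3.5}$$
There are three cases to check.

- If $x\ge z^*$ and $|\kappa|\le1-\delta$, the claim follows from (3.4).
- If $\kappa=1$, then $f^*\ge f$. Hence $v\le0$ on $D$, and (3.4) applies with $a=2\lambda^2$. The case $\kappa=-1$ is symmetric.
- If $z<x<z^*$ and the slope there is $+1$, then again $f^*(x)\ge f(x)$ and $v\le0$. Now $s-s^*=|v|$ and $t\le t^*$, so $\lambda h_0\le1-R(a|v|)\le-\delta\lambda^2|v|$. Slope $-1$ is symmetric.

Off $D$, subadditivity gives $\ell_{f^*}(g+h)\le\ell_f(g)+2/\lambda$. On $D$, (3.1) and (3.5) give
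$$\ell_{f^*}(g+h)\le(Le^{2Lx}-\delta\lambda|v|)^++1/\lambda.$$
The first term on the right has integral $L^2e^{4Lx}/(\delta\lambda)$ with respect to $v$. By (1.1) and (3.2),
$$\rho(f^*,g+h)\le\rho(f,g)+e^{L^3}/\lambda\le\rho(f,g)+1/L.\qquad\square$$

For a regular polygon $f$, let $f_j$ agree with $f$ on $[0,x_j]$ and continue with the constant slope $f'(x_j+)$. Put $f_\infty=f$.

**Lemma 3.3.** Let $g$ have size at most $L$, where $L\ge L_*$, and let $i\le j\le\infty$. If every corner $x_k$ with $i<k\le j$ has height greater than $H=\exp(L^4)$, then
$$\rho(f_j,g)\le\rho(f_i,g)+1/L.$$

**Proof:** Each of these corners has $\theta_ke^{-x_k}\le2/H$. Also $\sum_{k\ge1}e^{-x_k}\le1/\delta$. Therefore
$$|f_j(x)-f_i(x)|\le\sum_{i<k\le j}\theta_k(x-x_k)^+\le\sum_{i<k\le j}\theta_ke^{2(x-x_k)}\le\frac{2e^{2x}}{\delta H}.$$
The functions $\ell_{f_i}(g)$ and $\ell_{f_j}(g)$ differ only between the two graphs, and there by at most $|g|$. By (1.1), (3.1), and (3.2), their integrals against $w$ differ by at most $e^{L^3}/H\le1/L$. □

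### 3.3 Conditions for Admissibility.

**Theorem 3.1.** Let $f$ be a regular polygon. Then $\psi_f$ is inadmissible if, and only if, $f$ satisfies condition T.

**Proof:** One direction is the corollary to Theorem 2.1. Suppose that condition T fails. Take $g^{(0)}$ as in Lemma 3.1, choose any $L_0\ge\max(L_*,a_0)$, and put $L_{k+1}=\exp(L_k^4)$. Since $8L_{k+1}^4\le\exp(8L_k^4)$, there is an $N$ such that
$$L_{k+1}\le\tau(k+N)\quad\text{for all }k.\tag{3.6}$$

Define $f_{-1}(x)=x$ if $g^{(0)}$ is negative and $f_{-1}(x)=-x$ if it is positive. Then $\rho(f_{-1},g^{(0)})=0$. Put $j_0=0$.

At stage $k$ we have an index $j_k$ and a function $g^{(k)}$ of size at most $L_k$. Let $i_k=j_k+1$ if $x_{j_k+1}$ exists and is free, and let $i_k=j_k$ otherwise. Lemma 3.2 applies to $f_{j_k-1}$ and $f_{i_k}$ with $z=x_{j_k}$. It gives $g^{(k+1)}\in g^{(k)}+\mathcal G$, of size at most $L_{k+1}$, with
$$\rho(f_{i_k},g^{(k+1)})\le\rho(f_{j_k-1},g^{(k)})+1/L_k.\tag{3.7}$$
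Let $j_{k+1}$ be the least index greater than $i_k$ of an active corner of height at most $L_{k+2}$. If there is none, put $j_{k+1}=\infty$ and make this the last stage.

We claim that every corner $x_j$ with $i_k<j<j_{k+1}$ has height greater than $L_{k+2}$. For active corners this holds by definition. If $x_j$ is free, the choice of $i_k$ ensures that $j-1>i_k$. The corner $x_{j-1}$ begins an axial side, so it is active and $1/\theta_{j-1}\le1/\delta\le L_{k+2}$. Since its height exceeds $L_{k+2}$, we must have $x_j>x_{j-1}>L_{k+2}$. This proves the claim.

Lemma 3.3 now gives
$$\rho(f_{j_{k+1}-1},g^{(k+1)})\le\rho(f_{i_k},g^{(k+1)})+1/L_{k+1}.\tag{3.8}$$

If there were no last stage, the active corners $x_{j_1}<x_{j_2}<\cdots$ would have heights $H_{j_k}\le L_{k+1}$, and (3.6) would give condition T. Hence $j_{k+1}=\infty$ for some $k$. Adding (3.7) and (3.8) over the stages, we find $g\in g^{(0)}+\mathcal G$ with
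$$\rho(f,g)\le2\sum_k1/L_k\le4/L_0.$$
Since $L_0$ can be arbitrarily large, Lemma 3.1 shows that $\psi_f$ is admissible. □

**Remark.** The improvement in Theorem 2.1 is invariant, so the criterion is the same among invariant rules as among all rules.

**Corollary 1.** Every member of $C$ whose boundary is a polygon with finitely many sides is admissible.

For the next corollary, let $0=q_0<q_1<\cdots$ be a finite or infinite grid whose gaps are bounded away from zero. Write $\bar u$ for the largest grid point not exceeding $u$. The *rounded likelihood ratio rule* decides $\mu_0=\mu_2$ exactly when $\bar t>\bar s$.

**Corollary 2.** The rounded rule is inadmissible if, and only if, the grid is infinite and, for some $N$,
$$q_k\le\tau(2k+N)\quad\text{for all }k.$$

**Proof:** The boundary is the staircase through $(0,0),(0,q_1),(q_1,q_1),(q_1,q_2),\ldots$. It ends in a vertical ray if the grid is finite. Every corner is active, with $\theta_j=2$, and
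$$x_{2k-1}=(q_{k-1}+q_k)/2,\qquad x_{2k}=q_k.$$
The heights are nondecreasing. Condition T therefore says that there are infinitely many corners and that $x_j\le\tau(j+N)$ for some $N$ and all $j$. □

This covers the equally spaced grids, and also the two grids of the Introduction, which have $q_k=\tau(2k-2)$ and $q_k=\tau(3k-3)$.

### 3.4 The Structure of the Complete Class.

With uniform convergence on compact sets, $E$ is a compact metrizable space. Convergence in $E$ implies almost everywhere convergence of the rules, and hence convergence of their risks.

**Theorem 3.2.**

a) The $f$ for which $\psi_f$ is admissible form a dense $G_\delta$ in $E$. Its complement is also dense.

b) No proper closed subclass of $C$ is essentially complete among invariant rules. In particular, the closure of $B$ equals $C$.

**Proof:** a) Approximate $f$ on a long interval by linear interpolation at finitely many points. Continuing with a ray gives an admissible rule, and continuing with a staircase of unit sides gives an inadmissible one. Thus both sets are dense.

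Fix a dense sequence of parameter points. Let $F_k$ consist of those $f$ for which some rule dominates $\psi_f$ and lowers the risk by at least $1/k$ at one of the first $k$ points. Every sequence of rules has a weak* convergent subsequence in $L^\infty(\mathbb R^3)$, along which the risks converge pointwise. Hence $F_k$ is closed. By continuity of risks, $\bigcup F_k$ is the inadmissible set.

b) Suppose $\psi_f$ and $\psi_{f^*}$ have the same risk. By (1.2) and uniqueness of Laplace transforms,
$$\int_0^\infty(\psi_f-\psi_{f^*})\,w\,dt=0\quad\text{for almost every }s.$$
For fixed $s$, both rules are nondecreasing indicator functions of $t$, so their difference has constant sign. The rules therefore agree almost everywhere.

It follows that an essentially complete subclass of $C$ contains every admissible $\psi_f$. If the subclass is closed, it equals $C$ by a). The last assertion follows from Theorem 1.1. □

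### 3.5 A Counterexample.

Kinderman [13, Section 4.5] gave a Bayes rule for which neither decision region is convex in $Q$. The results of Birnbaum and Stein might still suggest that convexity is sufficient for admissibility. It is not. Let
$$f(x)=\sum_{j\ge1}\theta_j(x-j)^+,\qquad\theta_j>0,\quad\sum\theta_j\le\tfrac12.$$
This is a regular polygon with only active corners, and $\{\psi_f=1\}$ is convex in $Q$. By Theorem 3.1, the rule is inadmissible for $\theta_j=2^{-j-1}$, and even for $\theta_j=1/\tau(j+1)$. It is admissible for $\theta_j=1/\tau(2j)$.

### 3.6 Multivariate Populations.

Let the observations be $p$-variate normal with a common known nonsingular covariance matrix, which we take to be the identity. Define $S,T,Z$ as before, and let $s$ and $t$ be the lengths of $S$ and $T$.

Lemma 1.1 holds with inner products in the exponents. Averaging over rotations gives (1.2), with $a$ the length of the relevant mean and with $\cosh(au)$ replaced by
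$$\Phi_a(u)=\mathbb E\cosh(au\omega).$$
Here $\omega$ is the first coordinate of a uniformly distributed unit vector in $\mathbb R^p$. The upper bound in (1.1) is unchanged, and the lower bound acquires the factor $(st)^{p-1}$.

**Lemma 3.4.** For $\beta\ge0$, the function $(1-v^2)_+^p\,e^{-\beta|v|}$ is the one-dimensional marginal density of a finite spherically symmetric measure on the unit ball of $\mathbb R^p$.

**Proof:** We use the standard representation of multiply monotone functions (R. Williamson [19]). Let $\chi(u)=(1-u)^pe^{-\beta\sqrt u}$ for $0<u\le1$. Since $e^{-\beta\sqrt u}$ is completely monotone, Leibniz's rule gives $(-1)^p\chi^{(p)}\ge0$. Taylor's formula at 1 gives
$$\chi(v^2)=\frac1{(p-1)!}\int_0^1(r-v^2)_+^{p-1}(-1)^p\chi^{(p)}(r)\,dr .$$
Up to a constant, $(r-v^2)_+^{p-1}$ is the marginal density of Lebesgue measure on the ball of radius $\sqrt r$ in $\mathbb R^{2p-1}$. Mix these measures and project onto $\mathbb R^p$. The resulting measure is finite because its marginal is. □

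**Theorem 3.3.** Theorems 2.1 and 3.1 and their corollaries hold in every dimension $p$.

**Proof:** The estimate (2.6) remains valid. The construction in Theorem 2.1 therefore gives a rule $\psi$ such that, for all $a\neq0$,
$$\int(\psi-\psi_f)\cosh(as)\,w<0<\int(\psi-\psi_f)\cosh(at)\,w.$$
Replacing $a$ by $a\omega$ and averaging proves Theorem 2.1 in dimension $p$.

For admissibility, redefine $\mathcal G$ by taking $g_i=\int\Phi_a\,d\pi_i(a)$, with $\pi_i$ finite measures of bounded support. Size at most $L$ now means that the supports lie in $[0,L]$ and the total mass is at most $L$. Then (3.1) and Lemma 3.3 are unchanged.

Lemma 3.1 holds with $\Phi_{a_0}$ in place of the hyperbolic cosine. The prior mass is now spread uniformly over spheres, and $\Delta/2$ is replaced by the average improvement over the sphere of radius $a_0$. That average is positive by continuity.

It remains to choose $h$ in Lemma 3.2. Keep $\lambda,a,b$, and put
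$$M(u)=\int_0^1(1-v^2)^pe^{uv}\,dv,$$
$$u^*=\min(as^*,bt^*),\qquad\beta_1=as^*-u^*,\qquad\beta_2=bt^*-u^*.$$
Define
$$h=\frac2{\lambda M(u^*)}\int_0^1(1-v^2)^p\big[e^{-\beta_2v}\cosh(btv)-e^{-\beta_1v}\cosh(asv)\big]\,dv.$$
By Lemma 3.4, $h\in\mathcal G$, with frequencies at most $2\lambda^2$ and total mass at most 4. Since $M$ is positive and increasing, the decomposition (3.3) holds with
$$R(u)=\frac{M(u^*+u)}{M(u^*)},\qquad h_1=\frac{M(-bt-\beta_2)-M(-as-\beta_1)}{\lambda M(u^*)}.$$
This $R$ is positive and increasing, and $R(0)=1$. Since $M$ is log-convex, $R'\ge\gamma$ on $[0,\infty)$, where $\gamma=M'(0)/M(0)\in(0,1)$ depends only on $p$.

The proof of Lemma 3.2 therefore applies with $\gamma\delta$ in place of $\delta$ in (3.2) and (3.5). The proof of Theorem 3.1 then needs no change. □

### 3.7 Discussion.

We have not described every admissible member of $C$. For regular polygons the description is exact. For other boundaries, Theorem 2.1 is proved only as a sufficient condition for inadmissibility. Regularity is used to keep the constants uniform from corner to corner and to sum the effects of the corners which are ignored.

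The improvements constructed in Chapter II are very small, and we do not propose them for practical use. Their interest is in what they show about admissibility in this problem. By Theorem 3.2, every rule in $C$ is a limit of Bayes rules, of admissible rules, and of inadmissible rules. By Theorem 3.1, any complete description of the admissible rules must distinguish growth rates on the scale of towers of exponentials, even when it is restricted to staircases or to convex regions.
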